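\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb}
\usepackage{cite}
\usepackage[ruled,vlined]{algorithm2e}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\theoremstyle{definition}
\newtheorem{definition}{Definition}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dist}{dist}
\newcommand{\lowv}{\underline{\vartheta}_*}
\newcommand{\upv}{\overline{\vartheta}_*}

\title{A short proof of the universal convergence theorem for primal-dual penalty and augmented Lagrangian methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short self-contained proof of Dolgopolik's universal convergence theorem for inexact primal-dual methods,
with its original assumptions and all its conclusions. The proof exchanges the roles of the objective function and
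the constraints: the lower limit of the optimal value function is the level at which sublevel sets of the objective
function begin to contain almost feasible points. This fact supplies both ends of a single chain of four
inequalities that contains all estimates of the theorem. We also sharpen the theorem by showing that, when its two
limiting values coincide, the tolerance asymptotically bounds the sum of the primal error, the penalty term, and
the dual error.
\end{abstract}

\section{Introduction}

Penalty and augmented Lagrangian methods replace a constrained optimization problem by a sequence of simpler
subproblems. Their behaviour when these subproblems are solved globally, up to a given tolerance, is the subject of
a large literature \cite{Bertsekas,BirginMartinez,LuoSunLi,WangLi,BurachikKayaPrice,BirginDeMarchiMehlitz}, most of
which deals with specific families of merit functions. After an axiomatic study of augmented Lagrangians for cone
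constrained problems \cite{DolgopolikDuality}, Dolgopolik \cite[Theorem~1]{Dolgopolik} obtained a \textit{universal
convergence theorem}, in which the merit function and the rule for updating its parameters are arbitrary. Under
the weak duality, this theorem estimates the limits of the primal and dual values whenever the iterates are
asymptotically feasible and the penalty term is asymptotically nonnegative.

The only proof of the theorem that we know of is the original one
\cite[Lemma~2, Corollary~1, and Theorem~1]{Dolgopolik}. It is elementary, but it proceeds in two rounds. The first
gives the lower estimates and preliminary upper estimates, and the second derives the upper estimates anew with
a better constant. Each round has its own case distinction, its own sequence of perturbations of the constraints, and
its own passage to a subsequence.

Our goal is to give a proof that needs none of these constructions. It rests on two observations. Firstly, instead of
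asking how small the objective function can be at almost feasible points, one can fix a level and ask whether there
are almost feasible points below it. The answer changes at a single threshold. The iterates must leave every sublevel
set below the threshold, while every sublevel set above it contains test points that bound the dual function.
Secondly, once the dual values are shifted by the limiting tolerance, the objective, merit, and dual values are
asymptotically ordered. It is therefore enough to bound the first from below and the last from above.

The ingredients have clear predecessors. The threshold is the asymptotic optimal value, which Rockafellar
\cite{Rockafellar74} used in the duality theory of augmented Lagrangians. The exchange of the objective function and
the constraints underlies level-set methods \cite{Aravkin}, and for finite dimensional convex problems the threshold
was identified by Estrin and Friedlander \cite[Theorems~5.1 and~5.2]{EstrinFriedlander}. Our
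Lemma~\ref{lem:Threshold} is a nonconvex counterpart of their result. The setting, the statements of
Theorems~\ref{thrm:Universal} and~\ref{thrm:Exact}, and the idea of testing the dual function at almost feasible
points come from \cite{Dolgopolik}. What we add is the reduction of the whole theorem to the threshold property and
one chain of inequalities, together with the resulting joint error estimate. No result of the cited papers is used in
the proofs.

The rest of the text is arranged in the following way. Section~\ref{sect:Duality} describes the duality scheme and
establishes the threshold property. The universal convergence theorem is proved in Section~\ref{sect:Convergence},
and the joint error estimate is derived in Section~\ref{sect:Application}.

\section{Duality scheme and sublevel sets}
\label{sect:Duality}

We work in the setting of \cite{Dolgopolik}. The primal problem is
\[
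  \min \: f(x) \quad \text{subject to} \quad 0 \in \Phi(x), \quad x \in Q, \tag{$\mathcal{P}$}
\]
where $Q$ is a nonempty closed subset of a metric space $X$, $f \colon X \to \mathbb{R} \cup \{ + \infty \}$, and
$\Phi$ is a multifunction from $X$ to a normed space $Y$. Its optimal value $f_*$ is supposed to be finite. As usual,
$\inf \emptyset = + \infty$.

A metric space $M$ and an arbitrary function $\varphi \colon X \times M \to \mathbb{R} \cup \{ + \infty \}$ determine
\textit{the merit function} $F(x, \mu) = f(x) + \varphi(x, \mu)$ and \textit{the dual problem}
\[
  \max_{\mu \in M} \: \Theta(\mu), \quad \text{where} \quad \Theta(\mu) = \inf_{x \in Q} F(x, \mu).
  \tag{$\mathcal{D}$}
\]
Put $\Theta_* = \sup_{\mu \in M} \Theta(\mu)$. \textit{The weak duality} is the inequality $\Theta_* \le f_*$, and
\textit{the strong duality} is the equality $\Theta_* = f_*$. A feasible point $x$ is an $\varepsilon$-optimal
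solution of $(\mathcal{P})$ if $f(x) \le f_* + \varepsilon$, and $\mu \in M$ is an $\varepsilon$-optimal solution of
$(\mathcal{D})$ if $\Theta(\mu) \ge \Theta_* - \varepsilon$.

\textit{The infeasibility measure} and \textit{the optimal value function} are given by
\[
  \rho(x) = \dist(0, \Phi(x)), \qquad \beta(y) = \inf\big\{ f(x) \bigm| x \in Q, \: y \in \Phi(x) \big\}.
\]
Since $\beta(0) = f_*$, one has
\begin{equation} \label{eq:LowerValue}
  \lowv := \min\Big\{ f_*, \liminf_{y \to 0} \beta(y) \Big\} = \sup_{t > 0} \inf_{\| y \| < t} \beta(y),
\end{equation}
as taking the minimum with $f_*$ amounts to allowing $y = 0$ in the infimum. Thus, $\beta$ is lower semicontinuous
(lsc) at the origin exactly when $\lowv = f_*$. The value $\lowv = - \infty$ is not excluded.

The next lemma shows that $\lowv$ is a threshold for the sublevel sets
\[
  S_{\tau} = \{ x \in Q \mid f(x) < \tau \}, \quad \tau \in \mathbb{R}.
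\]

\begin{lemma} \label{lem:Threshold}
The infimum of $\rho$ over $S_{\tau}$ is positive if $\tau < \lowv$, and is zero if $\tau > \lowv$.
\end{lemma}

\begin{proof}
One has $\beta(y) < \tau$ if and only if $y \in \Phi(x)$ for some $x \in S_{\tau}$. Hence the infimum in question is
the distance from the origin to the set $\{ y \mid \beta(y) < \tau \}$. By \eqref{eq:LowerValue} this set misses some
ball centred at the origin if $\tau < \lowv$, and meets every such ball if $\tau > \lowv$.
\end{proof}

\section{Inexact primal-dual method and a proof of its convergence}
\label{sect:Convergence}

The method studied in \cite{Dolgopolik} is recalled in Algorithm~\ref{alg:Method}. As in that paper, we suppose that
it produces an infinite sequence $\{ (x_n, \mu_n) \}$; in particular, each function $F(\cdot, \mu_n)$ is bounded below
on $Q$.

\begin{algorithm}[ht]
\caption{Inexact primal-dual method}
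\label{alg:Method}

\textbf{Initialization.} Fix $\mu_0 \in M$ and a bounded sequence of numbers $\varepsilon_n \ge 0$. For
$n = 0, 1, 2, \ldots$ perform the two steps below.

\textbf{Step 1. Primal step.} Compute $x_n \in Q$ with $F(x_n, \mu_n) \le \Theta(\mu_n) + \varepsilon_n$.

\textbf{Step 2. Dual step.} Select $\mu_{n + 1} \in M$ by an arbitrary rule.
\end{algorithm}

We write $\varepsilon_* = \limsup_{n \to \infty} \varepsilon_n$ and
\[
  f_n = f(x_n), \quad \varphi_n = \varphi(x_n, \mu_n), \quad F_n = f_n + \varphi_n, \quad \Theta_n = \Theta(\mu_n).
\]
Under the weak duality these four numbers are finite, because $f_n, \varphi_n > - \infty$ and
$F_n \le \Theta_n + \varepsilon_n \le f_* + \varepsilon_n$.

\begin{definition}[{\cite[Definition~2]{Dolgopolik}}] \label{def:Phi}
\textit{The $\varphi$-convergence to zero condition} holds for $\{ \mu_n \}$, if there are numbers $t_n > 0$ such that
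$\limsup_{n \to \infty} \varphi(z_n, \mu_n) \le 0$ whenever $z_n \in Q$ and $\rho(z_n) \le t_n$ for all $n$.
\end{definition}

Put $\upv = \lowv$ when this condition holds, and $\upv = f_*$ when it fails.

\begin{theorem}[universal convergence theorem, {\cite[Theorem~1]{Dolgopolik}}] \label{thrm:Universal}
Suppose that the weak duality holds and a sequence produced by Algorithm~\ref{alg:Method} satisfies
\begin{equation} \label{eq:Assumptions}
  \lim_{n \to \infty} \rho(x_n) = 0, \qquad \liminf_{n \to \infty} \varphi_n \ge 0.
\end{equation}
Then
\begin{align}
  \lowv \le \liminf_{n \to \infty} f_n &\le \limsup_{n \to \infty} f_n \le \upv + \varepsilon_*,
  \label{eq:Objective} \\
  \lowv \le \liminf_{n \to \infty} F_n &\le \limsup_{n \to \infty} F_n \le \upv + \varepsilon_*,
  \label{eq:Merit} \\
  \lowv - \varepsilon_* \le \liminf_{n \to \infty} \Theta_n &\le \limsup_{n \to \infty} \Theta_n \le \upv.
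  \label{eq:Dual}
\end{align}
If, moreover, $\beta$ is lsc at the origin, then $\lowv = \upv = f_*$,
$\limsup_{n \to \infty} \varphi_n \le \varepsilon_*$, and
\begin{enumerate}
\item every limit point $x_*$ of $\{ x_n \}$ is an $\varepsilon_*$-optimal solution of $(\mathcal{P})$, provided $f$
and $\rho$ are lsc on $Q$ and the sets $\Phi(x)$, $x \in Q$, are closed;

\item every limit point $\mu_*$ of $\{ \mu_n \}$ is an $\varepsilon_*$-optimal solution of $(\mathcal{D})$, provided
$\Theta$ is upper semicontinuous.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Part 1. The chain.} Write $u_n \preceq v_n$, if $\liminf u_n \le \liminf v_n$ and
$\limsup u_n \le \limsup v_n$. This relation is transitive and holds whenever $u_n \le v_n + o(1)$. Estimates
\eqref{eq:Objective}--\eqref{eq:Dual} say that the three inner terms of the chain
\begin{equation} \label{eq:Chain}
  \lowv \overset{(a)}{\preceq} f_n \overset{(b)}{\preceq} F_n \overset{(c)}{\preceq} \Theta_n + \varepsilon_*
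  \overset{(d)}{\preceq} \upv + \varepsilon_*
\end{equation}
lie between its ends, so it suffices to check the four links.
\begin{itemize}
\item[$(a)$] For any real $\tau < \lowv$ the function $\rho$ is bounded away from zero on $S_{\tau}$ by
Lemma~\ref{lem:Threshold}. Since $\rho(x_n) \to 0$, for all large $n$ one has $x_n \notin S_{\tau}$, that is,
$f_n \ge \tau$.

\item[$(b)$] By \eqref{eq:Assumptions}, $f_n = F_n - \varphi_n \le F_n + o(1)$.

\item[$(c)$] By Step~1, $F_n \le \Theta_n + \varepsilon_n \le \Theta_n + \varepsilon_* + o(1)$.

\item[$(d)$] If the condition of Definition~\ref{def:Phi} fails, then $\Theta_n \le f_* = \upv$ by the weak duality.
If it holds, then for any real $\tau > \lowv = \upv$ Lemma~\ref{lem:Threshold} provides points $z_n \in S_{\tau}$ with
$\rho(z_n) \le t_n$. Hence $\Theta_n \le F(z_n, \mu_n) \le \tau + \varphi(z_n, \mu_n)$, and so
$\limsup \Theta_n \le \tau$.
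\end{itemize}

\textbf{Part 2. Limit points.} If $\beta$ is lsc at the origin, then $\lowv = f_*$, hence also $\upv = f_*$, and
$\limsup \varphi_n \le \limsup F_n - \liminf f_n \le \varepsilon_*$. A limit point $x_*$ lies in the closed set $Q$.
Under the respective semicontinuity assumptions one has
\begin{gather*}
  \rho(x_*) \le \lim_{n \to \infty} \rho(x_n) = 0, \qquad
  f(x_*) \le \limsup_{n \to \infty} f_n \le f_* + \varepsilon_*,
  \\
  \Theta(\mu_*) \ge \liminf_{n \to \infty} \Theta_n \ge f_* - \varepsilon_* \ge \Theta_* - \varepsilon_*.
\end{gather*}
This proves both statements, since for a closed set $\Phi(x_*)$ the equality $\rho(x_*) = 0$ means that
$0 \in \Phi(x_*)$.
\end{proof}

\begin{remark}
Let us indicate which steps of the original proof have disappeared.
\begin{enumerate}
\item To bound $f_n$ from below, the proof of \cite[Lemma~2]{Dolgopolik} extracts a subsequence realizing
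$\liminf f_n$, distinguishes whether it has a feasible subsequence, and, if it has none, constructs a sequence of
perturbations tending to zero. Link $(a)$ involves no auxiliary sequence and treats feasible and infeasible iterates
alike.

\item To bound $\Theta_n$ from above, the proof of \cite[Corollary~1]{Dolgopolik} distinguishes whether
$f_* \le \liminf_{y \to 0} \beta(y)$, takes perturbations realizing this lower limit, thins them out to fit the numbers
$t_n$, and solves the perturbed problems with increasing accuracy. In link $(d)$ the test points are taken from one
fixed set, and their objective values need not converge.

\item In \cite{Dolgopolik} the three upper estimates are derived once for $f_*$ and once more for $\lowv$, and
the lower estimates are transferred from $f_n$ to $F_n$ and $\Theta_n$ separately. Here all transfers, in both
directions, are made by links $(b)$ and $(c)$.
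\end{enumerate}
What remains is the case distinction contained in the definition of $\upv$ and the one auxiliary sequence
$\{ z_n \}$ that is required to invoke Definition~\ref{def:Phi}.
\end{remark}

If $\beta$ is lsc at the origin and the tolerances tend to zero, the two ends of \eqref{eq:Chain} coincide. This gives
the version of the theorem for asymptotically exact methods.

\begin{theorem}[{\cite[Theorem~2]{Dolgopolik}}] \label{thrm:Exact}
Under the assumptions of Theorem~\ref{thrm:Universal}, let $\beta$ be lsc at the origin and $\varepsilon_n \to 0$.
Then the strong duality holds, $\varphi_n \to 0$, and each of the sequences $\{ f_n \}$, $\{ F_n \}$,
$\{ \Theta_n \}$ tends to $f_*$. The limit points in statements 1 and 2 of that theorem are globally optimal.
\end{theorem}

\begin{proof}
Both ends of \eqref{eq:Chain} equal $f_*$, so the three sequences tend to $f_*$ and $\varphi_n = F_n - f_n \to 0$.
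Furthermore, $f_* = \lim \Theta_n \le \Theta_* \le f_*$. The last claim is Theorem~\ref{thrm:Universal} with
$\varepsilon_* = 0$.
\end{proof}

\begin{remark}
Part~2 of the proof of Theorem~\ref{thrm:Universal} uses only sequential closedness of $Q$ and sequential
semicontinuity of $f$, $\rho$, and $\Theta$. If $X$ or $M$ is a normed space and these properties hold for weak
convergence, the same lines apply to weak limits of subsequences (cf. \cite[Corollaries~2 and~3]{Dolgopolik}).
\end{remark}

\section{Application to a joint error estimate}
\label{sect:Application}

When $\lowv = \upv$, the results of \cite{Dolgopolik} bound the primal error, the penalty term, and the dual error by
$\varepsilon_*$ one at a time. These quantities are the gaps in three different links of \eqref{eq:Chain}, namely
$(a)$, $(b)$, and $(d)$. Since the whole chain then has length $\varepsilon_*$, the same bound holds for their sum.

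\begin{theorem} \label{thrm:Joint}
Under the assumptions of Theorem~\ref{thrm:Universal}, let $\beta$ be lsc at the origin or let the
$\varphi$-convergence to zero condition hold. Then $\vartheta_* := \lowv = \upv$ is finite and
\begin{equation} \label{eq:Joint}
  | f_n - \vartheta_* | + | \varphi_n | + | \vartheta_* - \Theta_n | = F_n - \Theta_n + o(1)
  \le \varepsilon_n + o(1).
\end{equation}
\end{theorem}

\begin{proof}
Suppose that $\vartheta_* = - \infty$. Then $\beta$ is not lsc at the origin, so the condition of
Definition~\ref{def:Phi} holds. Lemma~\ref{lem:Threshold} with $\tau = \Theta_n - 1$ provides $z_n \in Q$ with
$\rho(z_n) \le t_n$ and $f(z_n) < \Theta_n - 1$. Hence $\varphi(z_n, \mu_n) \ge \Theta_n - f(z_n) > 1$ for all $n$,
which contradicts that condition.

Thus, $\vartheta_*$ is finite. By \eqref{eq:Assumptions}, \eqref{eq:Objective}, and \eqref{eq:Dual}, each of
the sequences $f_n - \vartheta_*$, $\varphi_n$, and $\vartheta_* - \Theta_n$ has a nonnegative lower limit, and
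therefore differs from its absolute value by $o(1)$. Their sum is $F_n - \Theta_n \le \varepsilon_n$.
\end{proof}

\begin{remark}
(i)~Theorem~\ref{thrm:Joint} contains the inequality $\limsup \varphi_n \le \varepsilon_*$ of
\cite[Corollary~1]{Dolgopolik}, where $\beta$ need not be lsc. It also supplies the finiteness of $\vartheta_*$, which
is tacitly used there in the proof of that inequality.

(ii)~The additional assumption of Theorem~\ref{thrm:Joint} cannot be dropped. Take $X = Q = Y = \mathbb{R}$,
$\Phi(x) = \{ x \}$, $f(0) = 0$, $f(x) = - 1 / |x|$ for $x \ne 0$, and $\varphi(x, \mu) = - f(x)$. Then $F \equiv 0$ and
$\Theta_* = f_* = 0$. The points $x_n = 1 / (n + 1)$ satisfy Step~1 with $\varepsilon_n = 0$ and conditions
\eqref{eq:Assumptions}, but $\lowv = - \infty$ and $\varphi_n = n + 1$.
\end{remark}

\section{Concluding remarks}

We reduced the universal convergence theorem to chain \eqref{eq:Chain}, in which each hypothesis acts on a single
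link. Asymptotic feasibility gives the first link, the sign of the penalty term gives the second, and the accuracy of
the subproblem solutions gives the third. The fourth comes from the weak duality or the $\varphi$-convergence to zero
condition. The optimal value function enters the chain only through Lemma~\ref{lem:Threshold}.

The simplification concerns the abstract theorem. For a particular penalty or augmented Lagrangian method one still
has to verify its hypotheses, above all the asymptotic feasibility of the iterates, and this step depends on the way
in which the method updates its parameters.

\end{document}
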